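# Sequential Prediction of the Whole Future of a Stationary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the entire future of a stationary ergodic time series can be predicted on-line. Forecasts are compared with the conditional law given the infinite past, in per-letter transportation distance and uniformly over the horizon, and the errors are averaged over time. For a finite alphabet, a class of processes admits a consistent strategy if and only if every member is a measurable function of a group rotation and independent i.i.d. noise, and the members have only countably many frequencies in total. For the class of all such functions, $t$ observations permit horizons of order $t$ and no more. For the class of all ergodic processes, only bounded horizons are possible. With an intrinsic condition in place of the representation, the characterization extends to compact metric state spaces, for strategies that have finitely many possible outputs at each time.

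## I. INTRODUCTION

At each time $t=1,2,\dots$ a predictor has seen $y_1^t=(y_1,\dots,y_t)$. For every horizon $h\ge1$ it must announce a probability law $g_{t,h}(y_1^t)$ for the block $y_{t+1}^{t+h}$. The observations lie in a compact metric space $(\mathcal X,d)$ with $d\le1$. This covers finite alphabets with the discrete metric. It also covers unbounded real series, on taking $\mathcal X=[-\infty,\infty]$ and $d(x,y)=|\arctan x-\arctan y|/\pi$. Side information can be included as further coordinates.

We call $g_t=(g_{t,h})_{h\ge1}$ a *forecast*, and a sequence $g=\{g_t\}$ of measurable forecasts a *strategy*. A strategy is *finite* if each $g_t$ takes only finitely many values. This is automatic for a finite alphabet. In general it means that the data are read with finite precision, which may grow with $t$ at any speed.

The data come from a stationary ergodic process $\{Y_t\}_{-\infty}^{\infty}$, realized on $\mathcal X^{\mathbb Z}$ with left shift $T$. Put $\mathcal F_t=\sigma(Y_{-\infty}^t)$, and let $P_{t,h}$ be the conditional law of $Y_{t+1}^{t+h}$ given $\mathcal F_t$. Laws on $\mathcal X^h$ are compared by
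$$
W_h(\mu,\nu)=\inf \mathbb E\,d_h(U,V),\qquad d_h(u,v)=\frac1h\sum_{i=1}^h d(u_i,v_i),
$$
where the infimum is over couplings of $U\sim\mu$ and $V\sim\nu$. For a finite alphabet this is Ornstein's $\bar d$-distance. Given horizons $h_t\le\infty$, the normalized cumulative error is
$$
L_n(g)=\frac1n\sum_{t=1}^n\ \sup_{h\le h_t}W_h(g_{t,h},P_{t,h}).
$$

**Definition 1.** A strategy is *consistent up to the horizons $h_t$* for a process if $L_n(g)\to0$ almost surely. If $h_t=\infty$ for all $t$, it is *consistent at all horizons*.

The obstruction to long-range prediction is expressed through the periodic content of the process. Write $e(x)=e^{2\pi ix}$. A point $\gamma\in\mathbb R/\mathbb Z$ is a *frequency* of the process if $f\circ T=e(\gamma)f$ for some nonzero $f\in L^2$. Each process has countably many frequencies. The eigenfunctions generate the Kronecker $\sigma$-field $\mathcal K$, and their closed span is $L^2(\mathcal K)$. Modulo null sets, $\mathcal K\subset\mathcal F_t$ for every $t$. Indeed, an eigenfunction can be approximated by functions of finite windows, and shifting only multiplies it by a constant.

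Let $R_{t,h}$ be the conditional law of $Y_{t+1}^{t+h}$ given $\mathcal K$, and put
$$
\Delta_h=\mathbb E\,W_h(P_{0,h},R_{0,h}),\qquad \Delta=\limsup_{h\to\infty}\Delta_h .
$$
Thus $\Delta$ measures what the past says about the long-range future beyond the phases of its periodic components.

**Definition 2.** $\mathcal H$ is the class of stationary ergodic processes with $\Delta=0$. For $\Gamma\subset\mathbb R/\mathbb Z$, $\mathcal H(\Gamma)$ consists of the members of $\mathcal H$ whose frequencies all lie in $\Gamma$.

Our main result is that *a class admits a finite strategy that is consistent at all horizons if and only if it is contained in $\mathcal H(\Gamma)$ for some countable $\Gamma$.* For a finite alphabet, $\mathcal H$ consists exactly of the measurable functions of a rotation and independent i.i.d. noise. So the classical model of almost periodic signal and noise, in its general nonlinear form, is forced by predictability alone.

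One-step prediction is well understood. Algoet [1], [2] found its fundamental limit and showed that bounded ergodic processes can be predicted universally. Györfi and Ottucsák [7] learned the conditional mean given the infinite past for unbounded series with a fourth moment, and Morvai and Weiss [11] reduced the moment assumption to two. We keep the infinite-past benchmark of [7] and remove the bound on the horizon. Prediction of the whole future in total variation goes back to Blackwell and Dubins [3]. It requires a dominated class (see Ryabko [18]), which excludes even the class of all coin-tossing processes.

The closest results come from ergodic theory. Ornstein and Weiss [14] estimated the unconditional law of a finite-alphabet Bernoulli process in $\bar d$. Rudolph and Schwarz [17] identified the $\bar d$-limits of Markov chains as products of Bernoulli shifts and rotations with rational frequencies. For finite-alphabet processes of zero entropy, the necessity of the rotation structure is essentially Ferenczi's theorem [6] that bounded complexity means discrete spectrum. The link with i.i.d. noise uses Thouvenot's relative isomorphism theory [20], [21]. To our knowledge, the characterization of the predictable classes and the horizon thresholds are new.

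Section II constructs the strategies. Section III proves the converse. Section IV identifies $\mathcal H$ for finite alphabets and shows, with binary examples, that the horizon bounds cannot be improved.

## II. UNIVERSAL PREDICTION BY HARMONIC BLOCK ESTIMATES

The strategy is built from two kinds of elementary predictors.

The first kind handles a fixed horizon. Algoet [1] constructed estimates, based on a growing segment of the past, that converge weakly almost surely to the conditional law of the next variable given the infinite past. They work for every stationary process in a Polish space (see the statement in [12, Sec. I]). Apply them to the consecutive $h$-blocks ending at time $t$, and round the result to a finite $1/t$-net of the compact space of laws on $\mathcal X^h$. This gives finite-valued estimates $f_{t,h}(Y_1^t)$ with $W_h(f_{t,h},P_{t,h})\circ T^{-t}\to0$ almost surely.

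Breiman's theorem [5] states that if uniformly bounded $\varphi_t$ converge almost surely to $\varphi$, then $n^{-1}\sum_{t\le n}\varphi_t\circ T^t\to\mathbb E\varphi$ almost surely. Hence, for every $h$ and every stationary ergodic process,
$$
\frac1n\sum_{t=1}^nW_h(f_{t,h},P_{t,h})\to0\quad\text{a.s.}\tag{1}
$$
This settles bounded horizons.

The second kind extrapolates the periodic part of the law of a block. It is indexed by a pair $m=(k,j)$ of positive integers, and we enumerate the pairs as $m=1,2,\dots$. Quantize $\mathcal X$ to a finite $1/k$-net. Let $Z_s$ be the unit vector, indexed by the quantized words of length $k$, that indicates the quantized value of $Y_{s+1}^{s+k}$. Put
$$
\hat c_t(\gamma)=\frac1{t-k+1}\sum_{s=0}^{t-k}Z_s\,e(-s\gamma),
$$
and let $|\cdot|$ denote the Euclidean norm. There are two versions.

*(a) A list $\Gamma=\{\gamma_1,\gamma_2,\dots\}$ of distinct candidate frequencies is given.* We may assume it is infinite. Put
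$$
\hat p_t(s)=\sum_{i\le j}\hat c_t(\gamma_i)\,e(s\gamma_i).
$$

*(b) No list is given.* Choose $\hat\gamma_1,\dots,\hat\gamma_{j^2}$ successively. Each maximizes $|\hat c_t|$ among the points at distance at least $t^{-1/2}$ from those already chosen. With $S(z)=(1-1/(j|z|))_+\,z$, put
$$
\hat p_t(s)=\sum_{i\le j^2}S(\hat c_t(\hat\gamma_i))\,e(s\hat\gamma_i).
$$

In both versions, $\hat M^m_t(s)$ is the probability vector nearest to $\operatorname{Re}\hat p_t(s)$, regarded as a law on $\mathcal X^k$. For the finitely many $t$ at which the definition makes no sense, we use a fixed law. The running score of the index $m$ is
$$
\hat v_t(m)=\frac1t\sum_{s=1}^tW_k\big(f_{s,k},\hat M^m_s(s)\big).
$$

For $0<\varepsilon<1$ we define a strategy $g^\varepsilon$, which maintains a current index $m_t$, starting from $m_0=1$. If $\hat v_t(m_{t-1})\le2\varepsilon^2$, the index is kept. Otherwise it is replaced by the least $m\le t$ with $\hat v_t(m)\le\varepsilon^2$, if there is one. With $m_t=(k,j)$, let
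$$
g^\varepsilon_{t,h}=
\begin{cases}
f_{t,h}, & h\le k/\varepsilon,\\[2pt]
\text{the law of the first $h$ coordinates under }\ \bigotimes_{i\ge0}\hat M_t^{m_t}(t+ik), & h>k/\varepsilon .
\end{cases}
$$
At each time only finitely many finite-valued estimates are consulted, so $g^\varepsilon$ is finite. The final strategy combines the $g^\varepsilon$ by the rule of Lemma 3 below.

**Theorem 1.**

(a) For every countable $\Gamma$ there is a finite strategy that is consistent at all horizons for every process in $\mathcal H(\Gamma)$.

(b) There is a finite strategy that, for every process in $\mathcal H$ and every $C<\infty$, is consistent up to the horizons $h_t=Ct$.

The proof uses three lemmas. By Kantorovich duality $W_h$ is induced by a norm, so conditioning two random laws on a $\sigma$-field does not increase their expected distance. The first lemma is the block coupling familiar from Ornstein's theory.

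**Lemma 1.** Let $N_0,N_1,\dots$ be $\mathcal F_t$-measurable laws on $\mathcal X^k$, and let $N^{(h)}$ be the law of the first $h\ge k$ coordinates under their product. With $r=\lfloor h/k\rfloor$,
$$
W_h(P_{t,h},N^{(h)})\le\frac kh+\mathbb E\Big\{\frac1r\sum_{i<r}W_k(P_{t+ik,k},N_i)\,\Big|\,\mathcal F_t\Big\}.
$$
In particular, $\Delta\le2\Delta_k$ for every $k$.

**Proof.** Given $\mathcal F_t$, generate the blocks successively. At step $i$, draw the true block and the forecast block from a measurably chosen optimal coupling of $P_{t+ik,k}$ and $N_i$. The forecast block has law $N_i$ given all earlier blocks, so the forecast blocks are independent. The incomplete last block costs at most $k/h$. This proves the inequality.

Now take $t=0$ and $N_i=R_{ik,k}$. Then $N^{(h)}$ is $\mathcal K$-measurable, and its expected distance from $P_{0,h}$ is at most $\Delta_k+k/h$. Conditioning on $\mathcal K$ gives the same bound for its distance from $R_{0,h}$. Hence $\Delta_h\le2\Delta_k+2k/h$. ∎

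Version (b) needs frequency estimates with error $o(1/t)$, as in Hannan [8]. We obtain them from Bourgain's uniform Wiener–Wintner theorem [4]: in an ergodic system, if $u\in L^2$ is orthogonal to all eigenfunctions, then $\sup_\gamma|n^{-1}\sum_{s<n}e(-s\gamma)\,u\circ T^s|\to0$ almost surely.

**Lemma 2.** For each $m=(k,j)$ there is a $\mathcal K$-measurable law $M_0^m$ on $\mathcal X^k$ such that, with $M^m_s=M^m_0\circ T^s$, almost surely
$$
W_k(\hat M^m_t(s),M^m_s)\to0\qquad(t\to\infty).
$$
The convergence is uniform over $s\ge0$ in version (a), and over $0\le s\le Ct$, for every $C$, in version (b). If the process lies in $\mathcal H(\Gamma)$ in version (a), or in $\mathcal H$ in version (b), then $v(m)=\mathbb E\,W_k(P_{0,k},M_0^m)$ satisfies $\inf_mv(m)=0$.

**Proof.** Let $c(\gamma)$ be the coordinatewise projection of $Z_0$ on the eigenspace of $e(\gamma)$. By ergodicity, $|c(\gamma)|$ is a constant $a(\gamma)$. Moreover $\sum_\gamma a(\gamma)^2\le1$, and $\mathbb E\{Z_0|\mathcal K\}=\sum_\gamma c(\gamma)$ in $L^2$. In the two versions put, respectively,
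$$
p_s=\sum_{i\le j}c(\gamma_i)e(s\gamma_i),\qquad p_s=\sum_\gamma S(c(\gamma))e(s\gamma).
$$
Both sums are finite, and $p_s=p_0\circ T^s$. Let $M_s^m$ be the probability vector nearest to $\operatorname{Re}p_s$.

For the stated classes, $p_0\to\mathbb E\{Z_0|\mathcal K\}$ in $L^2$ as $j\to\infty$. The limit is the quantized version of $R_{0,k}$. Therefore $\limsup_j v(k,j)\le\Delta_k+1/k$, which gives $\inf_mv(m)=0$.

Projection on the simplex is Lipschitz, so it remains to show that $\hat p_t(s)-p_s\to0$ with the stated uniformity. In version (a) this holds because $\hat c_t(\gamma_i)\to c(\gamma_i)$ almost surely for each $i$.

In version (b), let $\beta_1,\dots,\beta_q$ be the frequencies with $a(\beta)>1/j$, so that $q<j^2$. Let $\|x\|$ be the distance from $x$ to the nearest integer, and put
$$
K_t(x)=\frac1{t-k+1}\sum_{s=0}^{t-k}e(sx),\qquad\text{so that}\quad |K_t(x)|\le\min\Big(1,\frac1{2(t-k+1)\|x\|}\Big).
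$$
Given $\delta>0$, choose a finite set $B\supset\{\beta_1,\dots,\beta_q\}$ for which $\mathbb E\big|\mathbb E\{Z_0|\mathcal K\}-\sum_{\beta\in B}c(\beta)\big|\le\delta$. Apply the ergodic theorem to this remainder, and Bourgain's theorem to $Z_0-\mathbb E\{Z_0|\mathcal K\}$. Almost surely,
$$
\limsup_{t\to\infty}\ \sup_\gamma\Big|\hat c_t(\gamma)-\sum_{\beta\in B}c(\beta)K_t(\beta-\gamma)\Big|\le\delta .
$$
Let $I_r$ be the closed arc of radius $t^{-1/2}/3$ around $\beta_r$. Letting $\delta\to0$ gives, almost surely,
$$
\sup_{\gamma\in I_r}|\hat c_t(\gamma)-c(\beta_r)K_t(\beta_r-\gamma)|\to0,
\qquad
\limsup_{t\to\infty}\sup_{\gamma\notin\bigcup_r I_r}|\hat c_t(\gamma)|\le\frac1j .\tag{2}
$$

For large $t$, choosing a point of $I_r$ excludes all of $I_r$ and no part of any other arc. By (2), the first $q$ points chosen are therefore maximizers of $|\hat c_t|$ on the $q$ arcs. The remaining points contribute $o(1)$ after $S$ is applied.

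If $\hat\gamma$ is the maximizer on $I_r$, then (2) forces $|K_t(\beta_r-\hat\gamma)|\to1$. Hence $t\|\hat\gamma-\beta_r\|\to0$ and $\hat c_t(\hat\gamma)\to c(\beta_r)$. The corresponding terms of $\hat p_t(s)$ and $p_s$ thus differ by $o(1)$, uniformly over $0\le s\le Ct$. ∎

The last lemma turns approximate consistency into consistency, by a comparison rule in the spirit of Lepski's method. Let $D_t$ be finite pseudometrics on forecasts, write $P_t=(P_{t,h})_h$, and put
$$
\|g-g'\|_n=\Big(\frac1n\sum_{t\le n}D_t(g_t,g'_t)^2\Big)^{1/2}.
$$

**Lemma 3.** Suppose that strategies $g^{(i)}$, $i\ge1$, satisfy $\limsup_n\|g^{(i)}-P\|_n\le2^{-i}$ almost surely for every process in a class. Then one strategy $g$ satisfies $\|g-P\|_n\to0$ almost surely for every process in that class. If the $g^{(i)}$ are finite, so is $g$.

**Proof.** Put $\tilde g^{(1)}=g^{(1)}$, and define recursively
$$
\tilde g_t^{(i+1)}=
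\begin{cases}
g_t^{(i+1)} & \text{if }\|g^{(i+1)}-\tilde g^{(i)}\|_t\le2^{1-i},\\
\tilde g_t^{(i)} & \text{otherwise.}
\end{cases}
$$
Let $g_t=\tilde g_t^{(t)}$. This is finite-valued if the $g_t^{(i)}$ are.

By considering the last $t\le n$ at which the first alternative was used, we see that
$$
\|\tilde g^{(i+1)}-\tilde g^{(i)}\|_n\le2^{1-i}\qquad\text{for every }n .
$$
Since $2^{-i}+2^{-i-1}<2^{1-i}$, induction on $i$ shows that, almost surely, $\tilde g_t^{(i)}=g_t^{(i)}$ for all large $t$. Minkowski's inequality now gives
$$
\limsup_n\|g-P\|_n\le2^{-i}+\sum_{l\ge i}2^{1-l}=5\cdot2^{-i}
$$
for every $i$. ∎

**Proof of Theorem 1.** For the two parts use, respectively,
$$
D_t=\sup_hW_h,\qquad D_t=\sum_{C=1}^\infty2^{-C}\max_{h\le Ct}W_h .
$$
In both cases $D_t\le1$. By Lemma 3, it is enough to prove that
$$
\limsup_{n\to\infty}\frac1n\sum_{t\le n}D_t(g^\varepsilon_t,P_t)\le4\varepsilon\quad\text{a.s.}\tag{3}
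$$

By (1), Lemma 2 and the ergodic theorem, $\hat v_t(m)\to v(m)$ almost surely for all $m$. Fix $m^*$ with $v(m^*)<\varepsilon^2$. At all sufficiently late times $m^*$ is an available replacement, so any replacement selects an index $m\le m^*$. Since these finitely many scores converge, an index selected sufficiently late is never abandoned. Hence $m_t$ is eventually constant, and its final value satisfies $v(m)\le2\varepsilon^2$.

There are only countably many indices, so we may fix this value $m=(k,j)$. Put
$$
\varphi=W_k(P_{0,k},M_0^m),\qquad \varphi^*=\sup_{r\ge1}\frac1r\sum_{i<r}\varphi\circ T^{ik}.
$$
The $L^2$ maximal ergodic inequality for $T^k$ gives
$$
\mathbb E\varphi^*\le2(\mathbb E\varphi^2)^{1/2}\le2\sqrt{v(m)}<3\varepsilon .
$$

The horizons $h\le k/\varepsilon$ contribute nothing to (3), by (1). For $h>k/\varepsilon$ and large $t$, Lemma 1 gives
$$
W_h(g^\varepsilon_{t,h},P_{t,h})\le\varepsilon+\max_{t\le s\le t+h}W_k(\hat M^m_t(s),M^m_s)+\mathbb E\{\varphi^*|\mathcal F_0\}\circ T^t .
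$$
By Lemma 2, the contribution of the middle term to $D_t$ tends to zero. In part (b) we also use dominated convergence in $C$. The time average of the last term tends to $\mathbb E\varphi^*$. This proves (3). ∎

For unbounded series, the bounded metric can be replaced by squared error. Let $W_h^{(2)}(\mu,\nu)^2$ be the infimum of $\mathbb E\,h^{-1}\sum_i(U_i-V_i)^2$ over couplings.

**Corollary 1.** For every countable $\Gamma$ there is a strategy such that, for every real-valued process in $\mathcal H(\Gamma)$ with $\mathbb EY_0^4<\infty$,
$$
\frac1n\sum_{t=1}^n\sup_hW_h^{(2)}(g_{t,h},P_{t,h})^2\to0\quad\text{a.s.}
$$
In particular, the coordinate means $\hat y_{t,h,i}$ of $g_{t,h}$ satisfy
$$
\frac1n\sum_{t=1}^n\sup_h\frac1h\sum_{i=1}^h\big(\hat y_{t,h,i}-\mathbb E\{Y_{t+i}|\mathcal F_t\}\big)^2\to0\quad\text{a.s.}
$$

**Proof.** Let $g$ be the strategy of Theorem 1(a), and fix $\varepsilon>0$. Let $b_t$ be the least positive integer $b$ with $t^{-1}\sum_{s\le t}Y_s^4I_{\{|Y_s|>b\}}\le\varepsilon$. Obtain $g'_t$ from $g_t$ by clipping every coordinate to $[-b_t,b_t]$.

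By the ergodic theorem, eventually $b'\le b_t\le b''$, where $b',b''$ are constants and $\mathbb EY_0^4I_{\{|Y_0|>b'\}}\le2\varepsilon$. The squared difference of the clipped values of $x$ and $y$ is then at most $\kappa\,d(x,y)$, with $\kappa$ depending only on $b''$. Put
$$
u^*=\sup_h\frac1h\sum_{i=1}^hY_i^2I_{\{|Y_i|>b'\}}.
$$
For large $t$,
$$
\sup_hW_h^{(2)}(g'_{t,h},P_{t,h})^2\le2\kappa\sup_hW_h(g_{t,h},P_{t,h})+2\,\mathbb E\{u^*|\mathcal F_0\}\circ T^t .
$$
The maximal inequality gives $\mathbb Eu^*\le2\sqrt{2\varepsilon}$. So the time average of the left side has limit superior at most $4\sqrt{2\varepsilon}$. Apply Lemma 3 with $D_t=\sup_hW_h^{(2)}$. The assertion about the means follows from Jensen's inequality. ∎

## III. THE LIMITS OF LONG-RANGE PREDICTION

We now show that both restrictions in Theorem 1(a) are necessary. The first part of the next theorem applies even to a strategy designed with full knowledge of the distribution.

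**Theorem 2.** Let $g$ be a finite strategy.

(a) For every stationary ergodic process and every $t$,
$$
\sup_h\mathbb E\,W_h(g_{t,h},P_{t,h})\ge\Delta/6 .
$$

(b) There is a countable set $\Gamma(g)$ that contains all frequencies of all stationary ergodic processes for which $g$ is consistent at all horizons.

**Proof.** (a) Let $\varepsilon$ be the left side, and shift time $t$ to $0$. We obtain a finite $\mathcal F_0$-measurable partition $\mathcal A$, independent of $h$, and random laws
$$
Q=\sum_{A\in\mathcal A}I_A\,Q_h^A\qquad\text{with}\qquad \|Q-P_{0,h}\|\le\varepsilon ,
$$
where the $Q_h^A$ are nonrandom. In this proof, $\|\cdot-\cdot\|$ denotes the expected $W_h$-distance. Put
$$
Q'=\mathbb E\{Q|\mathcal K\}=\sum_A\mathbb P\{A|\mathcal K\}\,Q_h^A .
$$
Conditioning on $\mathcal K$ gives $\|Q'-R_{0,h}\|\le\varepsilon$.

Fix $\delta>0$. Choose a finite $\mathcal F_0$-measurable partition $\mathcal B$ that refines $\mathcal A$ and satisfies
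$$
\sum_A\mathbb E\big|\mathbb P\{A|\mathcal K\}-\mathbb E_{\mathcal B}\mathbb P\{A|\mathcal K\}\big|\le\delta ,
$$
where $\mathbb E_{\mathcal B}$ is conditional expectation given $\mathcal B$. This partition does not depend on $h$. Comparison with $Q$ and $Q'$ gives
$$
\|P_{0,h}-\mathbb E_{\mathcal B}P_{0,h}\|\le2\varepsilon,\qquad
\|R_{0,h}-\mathbb E_{\mathcal B}R_{0,h}\|\le2\varepsilon+\delta .\tag{4}
$$

It remains to compare the two averaged laws, which we do at a later starting time. The functions $u_A=I_A-\mathbb P\{A|\mathcal K\}$ are orthogonal to all eigenfunctions. By the Koopman–von Neumann theorem, their correlations with any fixed $L^2$ function tend to zero in absolute Cesàro mean. So there is $l\ge1$, independent of $h$, such that
$$
\sum_{A\in\mathcal A}\sum_{B\in\mathcal B}\big|\mathbb E\{I_B\cdot u_A\circ T^l\}\big|\le\delta .
$$
This sum bounds $\|\mathbb E_{\mathcal B}(Q\circ T^l)-\mathbb E_{\mathcal B}(Q'\circ T^l)\|$. By stationarity,
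$$
\|\mathbb E_{\mathcal B}P_{l,h}-\mathbb E_{\mathcal B}R_{l,h}\|\le2\varepsilon+\delta .
$$

Fix $x\in\mathcal X$. For $h>l$, let $J(y_1^h)=(x,\dots,x,y_1^{h-l})$, with $l$ copies of $x$. The map $J$ is $1$-Lipschitz for $d_h$, and
$$
d_h\big(J(Y_{l+1}^{l+h}),Y_1^h\big)\le l/h .
$$
Since $\mathcal B\subset\mathcal F_0\subset\mathcal F_l$, the image of $\mathbb E_{\mathcal B}P_{l,h}$ under $J$ is within $l/h$ of $\mathbb E_{\mathcal B}P_{0,h}$. The same holds with $R$ in place of $P$. Therefore
$$
\|\mathbb E_{\mathcal B}P_{0,h}-\mathbb E_{\mathcal B}R_{0,h}\|\le2\varepsilon+\delta+2l/h .
$$
Together with (4), this gives $\Delta_h\le6\varepsilon+2\delta+2l/h$. Let $h\to\infty$ and then $\delta\to0$.

(b) The set $\mathcal G$ of all forecasts that $g$ can ever issue is countable. Let $\Psi$ be a countable family of Lipschitz functions $\psi:\mathcal X^k\to[-1,1]$, $k\ge1$, whose span is dense in $C(\mathcal X^k)$ for each $k$. Put
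$$
F^\psi_{h,\gamma}(y_1^h)=\frac1h\sum_{s=0}^{h-k}\psi(y_{s+1}^{s+k})\,e(-s\gamma).
$$
If $\psi$ is $\kappa$-Lipschitz for $d_k$, then $F^\psi_{h,\gamma}$ is $\kappa$-Lipschitz for $d_h$. Define
$$
\Gamma(g)=\Big\{\gamma:\ \liminf_{h\to\infty}\Big|\int F^\psi_{h,\gamma}\,dG_h\Big|>0\ \text{ for some }G\in\mathcal G,\ \psi\in\Psi\Big\}.
$$

For fixed $G$ and $\psi$, the integral has the form $h^{-1}\sum_{s<h}b_{h,s}e(-s\gamma)$ with $|b_{h,s}|\le1$. Exponentials with distinct frequencies are asymptotically orthonormal. Hence, for any finite set of distinct $\gamma$,
$$
\limsup_{h\to\infty}\sum_\gamma\Big|\int F^\psi_{h,\gamma}\,dG_h\Big|^2\le1 .
$$
It follows that $\Gamma(g)$ is countable.

Now suppose that $g$ is consistent at all horizons for a process having the frequency $\gamma$. Let $f$ be a corresponding eigenfunction with $|f|=1$. Since $f$ can be approximated by functions of the windows $Y_1^k$, some $\psi\in\Psi$ satisfies
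$$
a=\big|\mathbb E\{\psi(Y_1^k)\bar f\}\big|>0 .
$$
The ergodic theorem applied to $\psi(Y_1^k)\bar f$ gives $F^\psi_{h,\gamma}(Y_1^h)\to\mathbb E\{\psi(Y_1^k)\bar f\}\,f$ almost surely. The limit is $\mathcal F_0$-measurable. By conditional bounded convergence and stationarity, almost surely
$$
\Big|\int F^\psi_{h,\gamma}\,dP_{t,h}\Big|\to a\qquad\text{for every }t .
$$
By consistency, almost surely there is a $t$ with $\sup_hW_h(g_{t,h},P_{t,h})<a/(2\kappa)$. The forecast issued at that time shows that $\gamma\in\Gamma(g)$. ∎

Consistency implies $\mathbb EL_n(g)\to0$, by bounded convergence. Theorems 1 and 2 therefore give the main result.

**Corollary 2.** A class of stationary ergodic processes admits a finite strategy that is consistent at all horizons for every member if and only if it is contained in $\mathcal H(\Gamma)$ for some countable $\Gamma$. In particular, a single process admits such a strategy if and only if $\Delta=0$.

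**Remark.** FINITE PRECISION. On a continuous state space, the restriction to finite strategies cannot be dropped. If $Y_t=\Theta+t\alpha$ on the circle, two exact observations determine the whole future, simultaneously for uncountably many $\alpha$.

## IV. PREDICTION FOR FINITE ALPHABETS AND BINARY LABELS

In this section $\mathcal X$ is finite, except in the remark, so every strategy is finite. An *ergodic rotation* is a process $\Theta+t\alpha$ on a compact metrizable abelian group, where $\Theta$ has Haar distribution and the multiples of $\alpha$ are dense. Finite and trivial groups are allowed.

**Theorem 3.** For a stationary ergodic process on a finite alphabet, the following are equivalent.

(i) Some strategy is consistent at all horizons.

(ii) $\Delta=0$.

(iii) The process has the law of
$$
Y_t=\phi\big(\Theta+t\alpha,\ (U_{t+s})_{s\in\mathbb Z}\big),\tag{5}
$$
where $\Theta+t\alpha$ is an ergodic rotation, $\{U_t\}$ is a finite-valued i.i.d. sequence independent of $\Theta$, and $\phi$ is measurable.

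The next lemma is due to Thouvenot [20], [21] and Rahe [16]; see also Kieffer [10]. For a trivial factor it is the equivalence of the Bernoulli and very weak Bernoulli properties (see [13]). We write $\mathcal L$ for conditional law.

**Lemma 4.** In an ergodic system, let $\mathcal D$ be a shift-invariant $\sigma$-field of finite entropy and $\{Y_t\}$ a finite-valued stationary process. Consider the condition
$$
\inf_h\mathbb E\,W_h\big(\mathcal L(Y_1^h\,|\,\mathcal F_0\vee\mathcal D),\ \mathcal L(Y_1^h\,|\,\mathcal D)\big)=0 .\tag{6}
$$
If (6) holds, then $\mathcal D\vee\sigma(Y_{-\infty}^\infty)$ is generated by $\mathcal D$ and a finite-valued, possibly constant, i.i.d. process independent of $\mathcal D$. Conversely, (6) holds for every finite-valued stationary process in a system generated by $\mathcal D$ and such an i.i.d. process.

**Proof of Theorem 3.** Statements (i) and (ii) are equivalent by Corollary 2.

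If $\Delta=0$, then (6) holds with $\mathcal D=\mathcal K\subset\mathcal F_0$. By the Halmos–von Neumann theorem, the factor $\mathcal K$ is an ergodic rotation, and so it has zero entropy. Lemma 4 gives (5).

Conversely, assume (5) and take $\mathcal D=\sigma(\Theta)$. The noise is weakly mixing, so $\mathcal D$ is the Kronecker $\sigma$-field of the product system. Let $u\in L^2$ be a function of $\{Y_t\}$. Its projection on the eigenspace of $e(\gamma)$ is the $L^2$ limit of $n^{-1}\sum_{s<n}e(-s\gamma)\,u\circ T^s$, which is again a function of $\{Y_t\}$. Hence $\mathbb E\{u|\mathcal D\}=\mathbb E\{u|\mathcal K\}$, that is,
$$
\mathcal L(Y_1^h\,|\,\mathcal D)=R_{0,h}.\tag{7}
$$
By Lemma 4, (6) holds. Conditioning on $\mathcal F_0$ and using (7) gives $\inf_h\Delta_h=0$. Lemma 1 then gives $\Delta=0$. ∎

For a weakly mixing process, $\mathcal K$ is trivial. Among weakly mixing finite-alphabet processes there is therefore a largest class that can be predicted at all horizons, namely the stationary codings of i.i.d. sequences, and one strategy serves all of them. Kalikow's random walk in random scenery [9] has a trivial tail but is not such a coding. It cannot be predicted at all horizons even when its law is known.

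**Remark.** NOISY SIGNALS. On any compact state space, $\mathcal H$ contains $Y_t=\phi(\Theta+t\alpha,U_t)$ whenever $\phi$ is measurable and $\{U_t\}$ is stationary, $\beta$-mixing and independent of $\Theta$. Indeed, (7) holds for the same reason as above. Coupling the noise after a gap of length $l$ gives $\Delta_h\le l/h+\beta(l)$. No mixing rate is needed.

Finally, we show that the horizons in (1) and in Theorem 1(b) are the best possible for their classes.

**Theorem 4.** Let $\mathcal X=\{0,1\}$, let $h_t$ be a nondecreasing sequence of positive integers, and let $g$ be any strategy.

(a) If $h_t$ is unbounded, then $g$ is not consistent up to $h_t$ for some stationary ergodic process.

(b) If $h_t/t$ is unbounded, then $g$ is not consistent up to $h_t$ for the process
$$
Y_t=I_{\{\Theta+t\alpha \bmod 1\,\in\,[0,1/2)\}},\qquad \Theta\text{ uniform on }[0,1),\tag{8}
$$
for some irrational $\alpha$. This process belongs to $\mathcal H$.

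**Proof.** For a stationary law $\mu$, put
$$
\ell_n(\mu)=\frac1n\sum_{t=n+1}^{2n}\mathbb E_\mu\,W_{h_n}\big(g_{t,h_n},\ \delta_{Y_{t+1}^{t+h_n}}\big).
$$
This is a weakly continuous function of $\mu$. If $\mu$ is ergodic with zero entropy, then $P_{t,h}$ is the point mass at the actual future, and so $\ell_n(\mu)\le2\,\mathbb E_\mu L_{2n}(g)$. In each case it is therefore enough to find a zero-entropy ergodic law of the required kind with $\limsup_n\ell_n(\mu)>0$.

(a) Let $O$ be the open set of stationary laws with $1/3<\mu\{Y_0=1\}<2/3$. Finite-order Markov chains with positive transition probabilities are dense in $O$. For such a chain, $\mathbb P\{Y_i=1|\mathcal F_0\}\to\mu\{Y_0=1\}$ as $i\to\infty$. The error probability of any guess of a distant symbol is thus asymptotically at least $1/3$, and $\liminf_n\ell_n(\mu)\ge1/3$.

Hence, for every $N$, the open set $\{\mu:\ell_n(\mu)>1/4\text{ for some }n\ge N\}$ is dense in $O$. Ergodic laws of zero entropy form a residual set [15], [19]. By Baire's theorem, one of them belongs to all of these open sets.

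(b) Write $\ell_n(\alpha)$ for the value at the law of (8), now allowing rational $\alpha$. It is continuous in $\alpha$. Fix a rational $\beta=p/q$ and an arbitrarily large $n$ with $h_n\ge160qn$. Put $\delta=1/(16qn)$ and $\alpha=\beta+\delta$. Couple the processes $Y$ and $Y'$ with angles $\alpha$ and $\beta$ by using the same $\Theta$.

The points $s\beta$ take at most $q$ values, and the interval in (8) has two endpoints. So the first $2n$ symbols of $Y$ and $Y'$ differ with probability at most $2q\cdot2n\delta=1/4$.

On the other hand, $\mathbb P\{Y_s\ne Y'_s\}=2\|s\delta\|$, where $\|\cdot\|$ is the distance to the nearest integer. This sequence has period $16qn$ and mean $1/2$. Its average over any $h_n$ consecutive times is therefore at least $9/20$.

When the first $2n$ symbols agree, so do all forecasts issued up to time $2n$. The triangle inequality gives
$$
\ell_n(\alpha)+\ell_n(\beta)\ge\frac9{20}-\frac14=\frac15 .
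$$
Thus, for every $N$, the open set $\{\alpha:\ell_n(\alpha)>1/20\text{ for some }n\ge N\}$ has points arbitrarily close to every rational, and so it is dense. By Baire's theorem, the intersection of these sets contains an irrational $\alpha$. The corresponding process (8) is ergodic, has zero entropy, and lies in $\mathcal H$ by Theorem 3. ∎
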